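# Uniqueness implies existence for generalized polynomial variational inequalities over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized variational inequality defined by two polynomial maps $f+a$ and $g+b$ over a symmetric cone, such as a positive semidefinite cone of any order. We prove that if the problem has at most one solution for every pair of constant vectors $(a,b)$, then it has exactly one solution for every pair. No monotonicity, coercivity, Jacobian or leading-term condition is assumed, and free variables are allowed. For semidefinite problems this gives a necessary and sufficient spectral condition for unique solvability for all $(a,b)$. Examples show that the implication fails for nonpolynomial maps, for general closed convex sets, and when $b$ is held fixed.

**Keywords** Generalized variational inequality · Polynomial map · Symmetric cone · Semidefinite complementarity problem · Global unique solvability

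## 1 Introduction

Given polynomial maps $f,g:\mathbb R^n\to\mathbb R^n$, vectors $a,b\in\mathbb R^n$ and a nonempty closed convex set $C$, the *generalized polynomial variational inequality* $\mathrm{GPVI}(a,b,C)$ asks for $x\in\mathbb R^n$ with

$$g(x)+b\in C,\qquad \langle f(x)+a,\;y-g(x)-b\rangle\ge 0\quad\text{for all }y\in C.$$

Pang and Yao [12] obtained unique solvability of generalized variational inequalities from strong monotonicity and a growth condition. Wang, Huang and Xu [15] observed that polynomial pairs often violate these hypotheses. They proved the following substitute, in which $f^\infty,g^\infty$ are the homogeneous parts of highest degree.

**Theorem 1** ([15, Theorem 2]) *Assume that*

(a) $\langle f(x)-f(y),g(x)-g(y)\rangle>0$ *whenever $x\ne y$;*

(b) $\langle f^\infty(x),g^\infty(x)\rangle\neq0$ *for $x\neq0$;*

(c) *a map $F\in\{f^\infty,g^\infty\}$ of maximal degree satisfies $\langle F(x),x\rangle>0$ for $x\ne0$.*

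*Then $\mathrm{GPVI}(a,b,C)$ has exactly one solution whenever $g(0)+b\in C$.*

In [15], condition (a) is imposed only at points that $g+b$ maps into $C$. We have stated it globally because the restricted version is too weak; see Example 2(iii).

Here (a) gives uniqueness, while (b) and (c) control the maps at infinity. Related results also rely on additional hypotheses.

- Gowda [6, Theorem 6.1] showed, for $g(x)=x$, $b=0$ and $C=\mathbb R^n_+$, that uniqueness for all $a$ implies existence if the problem defined by $f^\infty$ has only the zero solution.
- Gowda and Sossa [8] used this recession problem to study weakly homogeneous maps on general convex sets.
- Bai, Huang and Zheng [1] treated weakly homogeneous pairs under a weakening of strong monotonicity together with further conditions.
- Pham and Nguyen [13, Proposition 4.9] combined a boundedness hypothesis with the theorem of Białynicki-Birula and Rosenlicht [2], which says that an injective polynomial map $\mathbb R^n\to\mathbb R^n$ is surjective.

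For linear complementarity problems, by contrast, uniqueness for all constant terms already implies existence. This holds over the orthant [14], the semidefinite cone [7] and symmetric cones [10]. The theorem of [2] says the same for polynomial equations. This leads us to ask: *does uniqueness alone imply existence when the maps are polynomial and the cone is curved?*

We answer this affirmatively for every symmetric cone, with uniqueness required for all $(a,b)$ (Theorem 2). When $f$ is linear and $g(x)=x$, varying $b$ amounts to varying $a$, so our hypothesis is then the classical one. For nonlinear maps it is stronger than uniqueness with $b$ fixed. Thus we do not settle the question, raised after [6, Theorem 6.1], of whether the leading-term condition can be dropped there.

Section 2 shows that uniqueness forces certain projections of $(g,f)$ to have dense image, even on special slices. Section 3 uses this to prevent solutions from escaping to infinity, and gives examples and corollaries. Section 4 concludes.

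## 2 Preliminaries

A *symmetric cone* $K$ is the cone of squares of a Euclidean Jordan algebra $(V,\circ)$. We use the standard facts in [5, Chapters III, IV and VI]. Let $e$ be the unit and $r$ the rank. Write $L(y)z=y\circ z$ and $P(y)=2L(y)^2-L(y^2)$.

For an idempotent $c$, let $V=V_1\oplus V_{1/2}\oplus V_0$ be the eigenspace decomposition of $L(c)$, and write $y=y_1+y_{1/2}+y_0$. The map $J_c$ that negates $V_{1/2}$ and fixes $V_1\oplus V_0$ is an algebra automorphism. A Jordan frame $c_1,\dots,c_r$ gives the finer decomposition $V=\bigoplus_{i\le j}V_{ij}$, and $P(\sum d_ic_i)$ multiplies $V_{ij}$ by $d_id_j$. For symmetric matrices, these are the decompositions into blocks and entries.

Put

$$\mathcal M=\{(u,v)\in K\times K:\langle u,v\rangle=0\},\qquad \mathcal D=\mathcal M-\mathcal M.$$

The elements of $\mathcal M$ are the pairs $(\sum\xi_ic_i,\sum\zeta_ic_i)$ in a common frame with $\xi_i,\zeta_i\ge0$ and $\xi_i\zeta_i=0$; see [10]. So we may use the trace inner product. The map $u\mapsto(u_+,u_-)$, given by the positive and negative parts, is a homeomorphism of $V$ onto $\mathcal M$.

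The linear automorphism group $G$ of $K$ is a semialgebraic Lie group. It contains the algebra automorphisms and the maps $P(y)$ with $y\in\operatorname{int}K$. It acts on $V\times V$ by $\gamma\cdot(u,v)=(\gamma u,\gamma^{-\top}v)$ and preserves $\mathcal M$ and $\mathcal D$. Splitting into positive and negative parts shows that $(0,u)$ and $(u,-u)$ lie in $\mathcal D$. Applying $P(y)^{-1/2}$, we get

$$(0,u)\in\mathcal D,\qquad (u,-P(y)u)\in\mathcal D\qquad(u\in V,\ y\in\operatorname{int}K).\tag{1}$$

The Lie algebra of $G$ contains every $L(y)$. For $z\in V_{1/2}$ it therefore contains $N_z=L(z)+2[L(z),L(c)]$, and

$$N_zy=2z\circ y_1+2(z\circ y_{1/2})_0,\qquad N_z^\top y=2z\circ y_0+2(z\circ y_{1/2})_1.\tag{2}$$

The map $\exp N_z=I+N_z+\frac12N_z^2$ is the Frobenius transformation of [5, Section VI.3].

To accommodate free variables, we work under the following hypothesis.

**Assumption A** $X$ is a real algebraic set, $h=(g,f):X\to V\times V$ is polynomial, $g:X\to V$ is a homeomorphism, and $h(x)-h(y)\notin\mathcal D$ for all distinct $x,y\in X$.

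Under this assumption, the map

$$\Phi:X\times\mathcal M\to V\times V,\qquad \Phi(x,m)=m-h(x)$$

is injective. By invariance of domain, it is a homeomorphism onto an open set $\Omega$. Our aim is to prove $\Omega=V\times V$.

We first show that the increments of $h$ also avoid certain points outside $\mathcal D$.

**Definition 1** A pair $t\in V\times V$ is *accessible* if there are $m^0\in\mathcal M$, $\eta\in V\times V$ and $\varepsilon_0>0$ such that

$$t+\varepsilon\eta+m-m^0\in\mathcal D\quad\text{whenever }0<\varepsilon<\varepsilon_0,\ m\in\mathcal M,\ \|m-m^0\|<\varepsilon_0.$$

Every $t=m^0-m^1\in\mathcal D$ is accessible, with $\eta=0$.

In an algebra of rank two with frame $c',c''$, write $[d,u,d']=dc'+u+d'c''$. Here $u$ lies in the off-diagonal space, normed by $u^2=|u|^2e$. For $p=[d,u,d']$, put $\tilde p=[d',-u,d]$. Then $\det p=dd'-|u|^2=\frac12\langle p,\tilde p\rangle$. Hence $(\xi\nu,\zeta\tilde\nu)\in\mathcal M$ for $\nu\in\partial K$ and $\xi,\zeta\ge0$.

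**Lemma 1** *In rank two, $t=([d,u,0],[0,-u,d'])$ is accessible whenever $u\neq0$.*

*Proof* If $d=d'$, then $t=(p,\tilde p)$ with $\det p<0$. Both $p_+$ and $p_-$ lie in $\partial K$, so $t\in\mathcal D$.

Otherwise let $\lambda_0=(d-d')/2$, and choose $\xi_0,\zeta_0>0$ with $\xi_0-\zeta_0=\lambda_0$. Take $m^0=(\xi_0c',\zeta_0c'')$ and $\eta=(\lambda_0c'',0)$. Points of $\mathcal M$ near $m^0$ have the form $m=(\xi\nu,\zeta\tilde\nu)$, where $\nu=[1,s,|s|^2]$ and $(\xi,\zeta,s)$ is near $(\xi_0,\zeta_0,0)$. Put $(p,q)=t+\varepsilon\eta+m-m^0$ and $\lambda=\xi-\zeta$. Then

$$p-\tilde q=[\lambda_0+\lambda,\ \lambda s,\ \lambda|s|^2+\varepsilon\lambda_0],\qquad \det(p-\tilde q)=\lambda_0\lambda|s|^2+\varepsilon\lambda_0(\lambda_0+\lambda)>0.$$

By continuity, $\det p$, $\det q$ and $\langle p,q\rangle$ are negative. Thus $\det$ is indefinite on the plane spanned by $p$ and $\tilde q$. This plane has a basis $\nu_1,\nu_2\in\partial K$, and $\kappa=\langle\nu_1,\tilde\nu_2\rangle>0$. Write $p=\xi_1\nu_1-\xi_2\nu_2$ and $\tilde q=\zeta_1\nu_1-\zeta_2\nu_2$. Then

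$$\det p=-\kappa\xi_1\xi_2,\qquad\det q=-\kappa\zeta_1\zeta_2,\qquad\langle p,q\rangle=-\kappa(\xi_1\zeta_2+\xi_2\zeta_1).$$

So the four coefficients have the same sign, and $(p,q)\in\mathcal D$. □

**Lemma 2** *Let Assumption A hold. Let $c$ be an idempotent and $t=(d_1+u,\ d_0-u)$, with $d_1\in V_1$, $u\in V_{1/2}$ and $d_0\in V_0$. If all nonzero eigenvalues of $u$ are simple, then $h(x')-h(x'')\notin G\cdot t$ for all distinct $x',x''\in X$.*

*Proof* Suppose otherwise. Since $\gamma\cdot h$ satisfies Assumption A for every $\gamma\in G$, we may move $t$ within its orbit and assume $t=h(x')-h(x'')$.

*Step 1: block-diagonal form.* As $J_cu=-u$, the spectral decomposition is $u=\sum_{i=1}^k\sigma_i(e_i^+-e_i^-)$. Here the $\sigma_i>0$ are distinct, the $e_i^\pm$ are primitive, and $J_ce_i^+=e_i^-$. Put $e_i=e_i^++e_i^-$ and $e_0=e-\sum_{i\ge1}e_i$. Define

$$V^{(i)}=\{y:e_i\circ y=y\},\qquad W=\bigoplus_{i=0}^kV^{(i)}.$$

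Each $e_i$ is fixed by $J_c$, so $L(c)$ preserves every $V^{(i)}$, as well as $W^\perp$. For $i\ge1$, the algebra $V^{(i)}$ has rank two and contains the nonzero element $e_i^+-e_i^-$ of $V_{1/2}$. Hence the components of $e_i$ in $V_1$ and $V_0$ are both nonzero, and they form a frame of $V^{(i)}$.

The space $W^\perp$ is the sum of the Peirce spaces of $u$ belonging to eigenvalue pairs $\lambda,\mu$ with $|\lambda|\neq|\mu|$. On such a space,

$$L(u)=\tfrac12(\lambda+\mu)I,\qquad L(u^2)-L(u)^2=\tfrac14(\lambda-\mu)^2I.\tag{3}$$

So both operators are invertible on $W^\perp$.

Choose $z\in W^\perp$ with $d_1+d_0+2u\circ z\in W$. Applying $J_c$ and using uniqueness of $z$ gives $z\in V_{1/2}$. By (2), acting with $\exp N_z^\top$ preserves the form of $t$ and replaces $d_1+d_0$ by $d_1+d_0+2u\circ z$. We may therefore assume $t\in W\times W$. Acting with $\exp(\tau L(2c-e))$ multiplies $d_1,d_0$ by $\exp\tau$ and fixes $u$. So we may also take $t$ arbitrarily close to $(u,-u)$.

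*Step 2: nearby increments.* Let $z\in W^\perp$. The Lie algebra elements $L(z)$ and $[L(z),L(u)]$ move $(u,-u)$ in the directions

$$(L(u)z,\ L(u)z)\qquad\text{and}\qquad(y,-y),\quad y=(L(u^2)-L(u)^2)z.$$

By (3), these directions span $W^\perp\times W^\perp$. Thus, for $t$ close enough to $(u,-u)$, the map $G\times(W\times W)\to V\times V$ given by the action is a submersion at $(I,t)$. By the semialgebraic implicit function theorem [3, Section 2.9], there is a continuous semialgebraic map $x\mapsto\gamma_x\in G$, defined near $x'$, with $\gamma_{x'}=I$ and

$$t(x):=\gamma_x\cdot(h(x)-h(x''))\in W\times W.$$

*Step 3: accessibility.* The component of $t$ in $V^{(0)}\times V^{(0)}$ is a pair $(p,q)\in V_1\times V_0$. It is the difference of the complementary pairs $(p_+,q_+)$ and $(p_-,q_-)$. The other components are accessible by Lemma 1. Hence $t$ is accessible in the algebra $W$. Let $m^0,\eta\in W\times W$ be as in Definition 1.

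*Step 4: a fixed point.* Let $Y$ be the semialgebraic set of all $(x,\gamma,m,\varepsilon)\in X\times G\times\mathcal M\times[0,\infty)$ in a small ball about $y^0=(x',I,m^0,0)$ that satisfy

$$\gamma\cdot t(x)=t+\varepsilon\eta+m-m^0.\tag{4}$$

With $\gamma'=\gamma\gamma_x$, equation (4) reads

$$\Phi(x,\gamma'^{-1}\cdot m)=-h(x'')-\gamma'^{-1}\cdot(t+\varepsilon\eta-m^0).$$

Since $\Phi$ is a homeomorphism onto an open set, $(\gamma',\varepsilon)$ are topological coordinates on $Y$ near $y^0$. So $Y$ is locally a manifold with boundary $\{\varepsilon=0\}$.

Let $\Lambda$ be the intersection of $Y$ with a sufficiently small sphere about $y^0$, and let $\Lambda_0=\Lambda\cap\{\varepsilon=0\}$. By the local conic structure theorem [3, Theorem 9.3.6], these sets compute the local homology of $Y$ and of its boundary. Hence $\Lambda$ has the homology of a point and $\Lambda_0$ has that of a sphere. Their Euler characteristics are respectively odd and even.

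Let $\Sigma$ be the finite 2-group generated by the commuting involutions $J_{e_i}$. Its fixed space in $V$ is $W$. It acts on $Y$ by the linear isometries

$$(x,\gamma,m,\varepsilon)\mapsto(x,\ J\gamma J,\ J\cdot m,\ \varepsilon),\qquad J\in\Sigma,$$

which fix $y^0$. For a finite 2-group acting linearly on a compact semialgebraic set, the set and its fixed-point set have the same Euler characteristic modulo 2 (Smith theory; see [4, Chapter III]). Therefore $\Lambda$ and $\Lambda_0$ have different fixed-point sets.

We obtain solutions of (4), arbitrarily near $y^0$, with $\varepsilon>0$ and $m\in W\times W$. By Step 3, the right side of (4) lies in $\mathcal D$. Thus $h(x)-h(x'')\in\mathcal D$ for some $x\neq x''$, a contradiction. □

Now fix a frame and a nonempty set $\alpha\subseteq\{1,\dots,r\}$, and let $c=\sum_{i\in\alpha}c_i$. For $A\in V_0$ and $w\in\mathbb R^r$, define

$$X_A=\{x\in X:g(x)_0=A\},\qquad F_w(x)=f(x)_1+\sum_{i\in\alpha,\,j\notin\alpha}\bigl(w_j\,g(x)_{ij}+w_i\,f(x)_{ij}\bigr).$$

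Under Assumption A, the algebraic set $X_A$ has dimension $k=\dim(V_1\oplus V_{1/2})$. This is also the dimension of the target of $F_w$.

**Lemma 3** *Under Assumption A, for every $A\in V_0$ there is $w>0$ such that $F_w(X_A)$ has nonempty interior in $V_1\oplus V_{1/2}$.*

*Proof* Take an injective analytic map $\varphi$ from an open subset of $\mathbb R^k$ into $X_A$. Suppose the claim fails. Then $\det D(F_w\circ\varphi)$ vanishes identically for all $w>0$, and hence for all real $w$. We construct an increment forbidden by Lemma 2.

*Step 1: curves in the fibres.* Let $k'<k$ be the largest rank of $D(F_w\circ\varphi)(z)$ over all $(z,w)$. We may assume that it is attained at $z=0$, on a minor $\Delta(w)\not\equiv0$ formed from the first $k'$ columns.

When $\Delta(w)\neq0$, the rank is constant near $0$. The implicit function theorem then gives an analytic curve $z(\varepsilon,w)$ through $0$, with last $k-k'$ coordinates $(\varepsilon,0,\dots,0)$, along which $F_w\circ\varphi$ is constant. By implicit differentiation, its Taylor coefficients in $\varepsilon$ belong to $\mathbb R[w,1/\Delta]$.

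Suppose $\Delta(w)\prod w_i\ne0$. The increment $(p,q)=h(\varphi(z(\varepsilon,w)))-h(\varphi(0))$ satisfies

$$p_0=0,\qquad q_1=0,\qquad p_{ij}=w_is_{ij},\quad q_{ij}=-w_js_{ij}\quad(i\in\alpha,\ j\notin\alpha),$$

where $s=s(\varepsilon,w)\in V_{1/2}$ has Taylor coefficients rational in $w$. For $w>0$, act with $P(\sum_{i\in\alpha}w_i^{-1/2}c_i+\sum_{j\notin\alpha}w_j^{1/2}c_j)$. This puts $(p,q)$ in the form considered in Lemma 2, with

$$u=P\Bigl(\sum_i\sqrt{w_i}\,c_i\Bigr)s.\tag{5}$$

The spectrum of $u$ is symmetric about zero. It therefore suffices to find $w>0$ and a small $\varepsilon>0$ for which its positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ are distinct.

*Step 2: the characteristic polynomial.* For now let $s\in V_{1/2}$ be arbitrary in (5). Let $E_l$ be the $l$th elementary symmetric function of the $\sigma_i^2$, so that $\det(\lambda e-u)=\sum_l(-1)^lE_l\lambda^{r-2l}$.

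The identity $\det(P(d)y)=(\det d)^2\det y$, applied with $d=\sum d_ic_i$, shows that $\det(\sum\lambda_ic_i-s)$ has degree at most one in each $\lambda_i$. It also gives

$$\det(\lambda e-u)=\Bigl(\prod_iw_i\Bigr)\det\Bigl(\sum_i\frac{\lambda}{w_i}c_i-s\Bigr).$$

Consequently

$$E_l=\sum_{H\subseteq\{1,\dots,r\},\ |H|=2l}\mu_H(s)\prod_{i\in H}w_i\tag{6}$$

for certain polynomials $\mu_H$. Since $E_l\geq0$, letting $w$ tend to the indicator vector of $H$ shows that $\mu_H\ge0$ on $V_{1/2}$.

*Step 3: separating the eigenvalues.* Substitute $s=s(\varepsilon,w)$ in (6). Let $\rho$ be the largest $l$ for which $E_l$ is a nonzero power series in $\varepsilon$. Where $E_\rho>0$, all earlier $E_l$ are positive too. So for $0\le l\le\rho$ we have

$$E_l=\varepsilon^{n_l}\bigl(\bar E_l(w)+O(\varepsilon)\bigr),\qquad\bar E_l(w)=\sum_{|H|=2l}R_H(w)\prod_{i\in H}w_i,$$

with rational functions $R_H$, not all zero. Each nonzero $R_H$ is the first nonzero Taylor coefficient of $\mu_H(s(\varepsilon,w))$. It is therefore nonnegative for generic real $w$, whatever the signs of the $w_i$.

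Choose rationally independent numbers $\theta_1,\dots,\theta_r$, put $w_i=\tau^{\theta_i}$, and let $\tau\to\infty$. Along this curve, and along all its sign changes, a nonzero rational function is asymptotic to one Laurent monomial. For a nonnegative function, that monomial has a positive coefficient and even exponents. Thus $\bar E_l$ is asymptotic to a positive multiple of $w^{\nu_l}$, where $\nu_l\in\mathbb Z^r$ has exactly $2l$ odd entries.

It follows that $\nu_{l-1}+\nu_{l+1}\neq2\nu_l$. Hence $\bar E_{l-1}\bar E_{l+1}/\bar E_l^2$ tends to $0$ or $\infty$ for $1\le l<\rho$. Fixing first a large $\tau$ and then a small $\varepsilon>0$, we get exactly $\rho$ positive eigenvalues, and

$$E_{l-1}E_{l+1}/E_l^2\notin[4^{-r},4^r]\qquad(1\le l<\rho).$$

On the other hand, $\sigma_1^2\cdots\sigma_l^2\le E_l\le2^r\sigma_1^2\cdots\sigma_l^2$. So $\sigma_l=\sigma_{l+1}$ would put the ratio inside this interval. The positive eigenvalues are therefore distinct, contradicting Lemma 2. □

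The next proof uses the classical parity count for real polynomial maps, in the spirit of [2]. It is essential that the conclusion holds for every $A$, and not only for generic $A$.

**Lemma 4** *Under Assumption A, the set $\{f(x)_1:x\in X,\ g(x)_0=A\}$ is dense in $V_1$ for every $A\in V_0$.*

*Proof* Take $w$ from Lemma 3. For $\tau>0$ let $y_\tau=\sum_{i\in\alpha}(\tau/w_i)c_i+\sum_{j\notin\alpha}(w_j/\tau)c_j$. By (1), the map $f+P(y_\tau)g$ is injective on $X$. Multiply its $V_{ij}$-component by $w_i$ when $i\in\alpha$, $j\notin\alpha$, and by $\tau^2/(w_iw_j)$ when $i,j\notin\alpha$. The resulting injective maps $\Psi_\tau:X\to V$ converge locally uniformly, as $\tau\to0$, to $\Psi(x)=F_w(x)+g(x)_0$.

We claim that a finite fibre $\Psi^{-1}(y)$ has at most one point. Suppose it contains distinct points $x',x''$. Identify $X$ with $V$ through $g$, and take a closed ball $B$ about $x'$ that contains no other point of the fibre. There is an open ball $O$ about $y$ which, for small $\tau$, misses $\Psi_\tau(\partial B)$ and contains $\Psi_\tau(x')$ and $\Psi_\tau(x'')$. By invariance of domain and connectedness, $O\subseteq\Psi_\tau(B)$. This contradicts injectivity and proves the claim.

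The complex Zariski closure $Z$ of $X_A$ has dimension $k$, and its real points form $X_A$. Outside a proper algebraic subset of $\mathbb C^k$, the fibres of $F_w:Z\to\mathbb C^k$ have a constant finite cardinality. Over real values, nonreal points come in conjugate pairs. So the generic number of preimages in $X_A$ is constant modulo 2.

The fibres of $F_w|_{X_A}$ are fibres of $\Psi$, so this number is at most one. By Lemma 3 it is not always zero. It is therefore always one, and $F_w(X_A)$ is dense. Projecting onto $V_1$ finishes the proof. □

## 3 Main result

**Theorem 2** *Let $C=K\times\mathbb R^\ell\subseteq\mathbb R^n$, where $K$ is a symmetric cone and $\ell\ge0$. Let $f,g:\mathbb R^n\to\mathbb R^n$ be polynomial. If $\mathrm{GPVI}(a,b,C)$ has at most one solution for all $a,b\in\mathbb R^n$, then it has exactly one solution for all $a,b\in\mathbb R^n$. This solution is a continuous semialgebraic function of $(a,b)$.*

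*Proof* We first prove that $\Omega=V\times V$ under Assumption A. As $\Omega$ is open and nonempty, it suffices to show that it is closed. Suppose that $\Phi(x^k,m^k)$ converges to a point outside $\Omega$. Then $(x^k)$ has no convergent subsequence.

*Step 1: normalization.* In each simple ideal of $V$, the compact automorphism group is transitive on Jordan frames [5, Theorem IV.2.5]. Along a subsequence, we can thus write

$$m^k=\kappa_k\cdot(u^k,v^k),\qquad u^k=\sum\xi_i^kc_i,\quad v^k=\sum\zeta_i^kc_i,$$

with a fixed frame and algebra automorphisms $\kappa_k\to I$. We may assume that all the eigenvalues converge in $[0,\infty]$. Let

$$\alpha=\{i:\xi_i^k\to\infty\},\qquad\delta=\{i:\zeta_i^k\to\infty\},$$

and let $\beta$ consist of the remaining indices. Replace all bounded eigenvalue sequences by zero. Then $\Phi(x^k,m^k)$ still converges, say to $\omega$.

Write $c_\alpha,c_\beta,c_\delta$ for the corresponding sums of frame elements, and $V_{\alpha\alpha},V_{\alpha\beta},\dots$ for their Peirce spaces. The subscripts $1,\frac12,0$ refer to $c=c_\alpha$. After passing to a further subsequence, the limits

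$$\theta_{ij}=\lim_{k\to\infty}\frac{\xi_i^k}{\xi_i^k+\zeta_j^k}\in[0,1]\qquad(i\in\alpha,\ j\notin\alpha)$$

exist. Note that $\theta_{ij}=1$ for $j\in\beta$.

*Step 2: points missed by $\Phi$.* We claim that $\omega+(p,q)\notin\Omega$ whenever

$$p_0=0,\qquad q_1=0,\qquad q_{\beta\beta}\succ0,\qquad(1-\theta_{ij})p_{ij}+\theta_{ij}q_{ij}=0\quad(i\in\alpha,\ j\notin\alpha).\tag{7}$$

Here $\succ0$ means that the element is interior to the cone of its own subalgebra. Conditions on empty index sets are void.

For large $k$ we have $u^k+p_1\in K\cap V_1$. We also have $v^k+q_0\in K\cap V_0$. Otherwise, along a subsequence, there would be unit vectors $y^k\in K\cap V_0$ with $\langle v^k+q_0,y^k\rangle<0$. A limit point $y$ would be orthogonal to $c_\delta$, and hence lie in $K\cap V_{\beta\beta}$. It would satisfy $\langle q_{\beta\beta},y\rangle\le0$, which is impossible.

Define

$$z^k=\sum_{i\in\alpha,\,j\notin\alpha}\frac{p_{ij}-q_{ij}}{\xi_i^k+\zeta_j^k},\qquad\hat m^k=(\kappa_k\exp N_{z^k})\cdot(u^k+p_1,\ v^k+q_0)\in\mathcal M.$$

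Then $z^k\to0$. By (2) and (7),

$$N_{z^k}u^k=\sum\xi_i^kz_{ij}^k\to p_{1/2},\qquad-N_{z^k}^\top v^k=-\sum\zeta_j^kz^k_{ij}\to q_{1/2}.$$

The quadratic terms of the exponentials therefore tend to zero, and $\hat m^k-m^k\to(p,q)$. Thus $\Phi(x^k,\hat m^k)\to\omega+(p,q)$. If this limit were in $\Omega$, continuity of $\Phi^{-1}$ would make $(x^k)$ converge. The claim follows.

*Step 3: one of these points is attained.* For $B\in V_{\alpha\alpha}$, define a linear operator on $V_{\alpha\delta}$ by

$$(T_Bs)_{ij}=(1-\theta_{ij})s_{ij}-\theta_{ij}(2s\circ B)_{ij}.$$

For $B=\lambda c_\alpha$, its eigenvalues are $1-\theta_{ij}-\lambda\theta_{ij}$. They are all nonzero for a suitable $\lambda>0$. Hence the set of $B\succ0$ with $T_B$ invertible is open and nonempty. By Lemma 4, there is $\bar x\in X$ such that $(\bar u,\bar v)=h(\bar x)+\omega$ satisfies

$$\bar u_0=c_\delta,\qquad B:=\bar v_1\succ0,\qquad T_B\text{ is invertible}.$$

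(If $\alpha$ is empty, surjectivity of $g$ suffices.)

Take $R$ so large that $Rc_\beta-\bar v_{\beta\beta}\succ0$ and $y=B+\bar v_{\alpha\beta}+Rc_\beta\in K$. The second condition is met by the argument used for $v^k+q_0$. Then $(c_\delta,y)\in\mathcal M$.

For $s\in V_{\alpha\delta}$, act on this pair with the Frobenius transformation determined by $s$ and the idempotent $c_\delta$. By (2) and the Peirce multiplication rules, the result is a point

$$\bar m=(c_\delta+s+y',\ \ y-2s\circ B+y'')\in\mathcal M,\qquad y'\in V_{\alpha\alpha},\quad y''\in V_{\beta\delta}\oplus V_{\delta\delta}.$$

The pair $(p,q)=\bar m-(\bar u,\bar v)$ has $p_0=0$, $q_1=0$, $q_{\alpha\beta}=0$ and $q_{\beta\beta}\succ0$. The remaining conditions in (7) read

$$(T_Bs)_{ij}=(1-\theta_{ij})\bar u_{ij}+\theta_{ij}\bar v_{ij}\qquad(i\in\alpha,\ j\in\delta),$$

and we choose $s$ to satisfy them. But then $\omega+(p,q)=\Phi(\bar x,\bar m)\in\Omega$, contrary to Step 2. Therefore $\Omega=V\times V$.

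*Step 4: conclusion.* Write $f=(f',f'')$ according to $\mathbb R^n=V\times\mathbb R^\ell$, and likewise for $g,a,b$. A point $x$ solves $\mathrm{GPVI}(a,b,C)$ exactly when

$$(g'(x)+b',\ f'(x)+a')\in\mathcal M,\qquad f''(x)+a''=0.\tag{8}$$

So the uniqueness hypothesis says precisely that no distinct $x,y$ satisfy

$$(g'(x)-g'(y),\ f'(x)-f'(y))\in\mathcal D,\qquad f''(x)=f''(y).\tag{9}$$

By (1), the polynomial map $(g',f'')$ is injective. By [2] and invariance of domain, it is a homeomorphism of $\mathbb R^n$. Hence, for every $a''$, Assumption A holds for $X=\{x:f''(x)+a''=0\}$ and $h=(g',f')$. The relation $(b',a')\in\Omega$ then gives a solution of (8).

Finally, the map $(x,m,b'')\mapsto\bigl(m-(g'(x),f'(x)),\,-f''(x),\,b''\bigr)$ is now a continuous semialgebraic bijection between spaces homeomorphic to $\mathbb R^{2n}$. Its inverse is continuous and semialgebraic, and the first component of the inverse is the solution map. □

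For real symmetric matrices, the uniqueness hypothesis has an explicit form. It is a nonlinear analogue of the automorphism-invariant P-properties studied by Gowda and Sznajder [9].

**Corollary 1** *Let $V$ be a space of real symmetric block-diagonal matrices with prescribed block sizes, and let $K$ be its positive semidefinite cone. For polynomial maps $f,g:V\to V$, the following are equivalent.*

(i) *$\mathrm{GPVI}(a,b,K)$ has exactly one solution for all $a,b\in V$.*

(ii) *For no distinct $x,y\in V$ is the matrix product $(g(x)-g(y))(f(x)-f(y))$ similar to a real diagonal matrix with nonpositive entries.*

*Proof* By Theorem 2 and (9), it suffices to show that $(p,q)\in\mathcal D$ if and only if $pq$ is similar to such a matrix. We may work in one block.

Let $(p,q)=(u,v)-(u',v')$, with both pairs in $\mathcal M$. Then $-pq=(u+u')(v+v')$. A product of two positive semidefinite matrices is diagonalizable with nonnegative eigenvalues [11, Section 7.6].

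Conversely, suppose $SpqS^{-1}$ is diagonal and nonpositive, with $S$ real. The symmetric matrices $p'=SpS^\top$ and $q'=S^{-\top}qS^{-1}$ have a symmetric product, so they commute. In a common eigenbasis, corresponding eigenvalues have nonpositive products. Hence $(p'_+,q'_+)$ and $(p'_-,q'_-)$ lie in $\mathcal M$. So $(p',q')\in\mathcal D$, and therefore $(p,q)\in\mathcal D$. □

When all blocks have size one, (ii) says that $(f,g)$ is a P-function on $\mathbb R^n$ in the sense of [13]. For linear $f$ and $g(x)=x$, this is the P-matrix condition of [14].

**Example 1** Let $K$ be the positive semidefinite cone of order $2k$. Let $A$ be block diagonal with blocks $\begin{pmatrix}0&j\\-j&0\end{pmatrix}$, $j=1,\dots,k$. With $E_{ij}$ denoting the matrix units, put

$$g(x)=x,\qquad f(x)=Ax-xA+\sum_{j=1}^kx_{2j,2j}^3E_{2j,2j}.$$

Let $p=x-y$ and $q=f(x)-f(y)$, and suppose $pq$ is similar to a nonpositive diagonal matrix. We have

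$$\operatorname{tr}(pq)=\sum_jp_{2j,2j}\,(x_{2j,2j}^3-y_{2j,2j}^3)\ge0.$$

So $pq=0$ and every $p_{2j,2j}$ vanishes. Then $q=Ap-pA$ and $\operatorname{tr}q^2=0$, so $p$ commutes with $A$. Thus $p$ is block diagonal with scalar blocks, and hence $p=0$.

By Corollary 1, the problem is uniquely solvable for all $(a,b)$. Yet (a), (b) and (c) of Theorem 1 all fail in the direction $E_{11}$, which is also a nonzero solution of the recession problem.

The same test, applied block by block, covers $(x,y)\mapsto(f(x),f(y)+\psi(x))$ on $K\times K$ for any polynomial map $\psi$. For $\psi(x)=x$, this map is not monotone.

**Example 2** Theorem 2 fails under each of the following changes.

(i) *Nonpolynomial maps.* Take $C=\mathbb R_+$, $g(x)=x$ and $f(x)=x/\sqrt{1+x^2}$. There is always at most one solution, and there is none for $a=-1$.

(ii) *General convex sets.* Take $C=\{x\in\mathbb R^2:x_2\ge\sqrt{1+x_1^2}\}$, $g(x)=x$ and $f(x)=(-x_2,x_1)$. Solution sets are convex, since $f$ is monotone. As $C$ is strictly convex, two solutions would give a segment on which $f+a=0$, which is impossible. For $a=b=0$ there is no solution, because $(1,1)$ is a recession direction and $\langle f(x),(1,1)\rangle<0$ on $C$.

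(iii) *Fixed $b$.* Take $C=\mathbb R_+$, $g(x)=-x^2$, $f(x)=x^3$ and $b=0$. Only $x=0$ can be a solution, and it is not one for $a<0$. This pair satisfies (b) and (c) of Theorem 1, and it satisfies (a) vacuously on $g^{-1}(C)=\{0\}$.

Condition (a) of Theorem 1 gives uniqueness for all $(a,b)$. So on the cones considered here, the other hypotheses of that theorem can be removed.

**Corollary 2** *Let $C$ be as in Theorem 2. If the polynomial maps $f,g$ satisfy $\langle f(x)-f(y),g(x)-g(y)\rangle>0$ for all distinct $x,y\in\mathbb R^n$, then $\mathrm{GPVI}(a,b,C)$ has exactly one solution for all $a,b$.*

Uniqueness also yields a global error bound. Let $\Pi_C$ be the projection onto $C$.

**Corollary 3** *Under the hypotheses of Theorem 2, fix $a,b$, let $x^*$ be the solution, and put $\mathcal R(x)=g(x)+b-\Pi_C(g(x)+b-f(x)-a)$. There are $\kappa>0$ and $N\ge1$ such that*

$$\|x-x^*\|\le\kappa\bigl(\|\mathcal R(x)\|^{1/N}+\|\mathcal R(x)\|^N\bigr)\qquad\text{for all }x\in\mathbb R^n.$$

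*Proof* Let $S(a,b)$ denote the solution. By the characterization of the projection, $x=S(a-\mathcal R(x),b-\mathcal R(x))$. Hence $\|x-x^*\|\le\psi(\|\mathcal R(x)\|)$, where

$$\psi(s)=\max_{\|y\|\le s}\|S(a-y,b-y)-x^*\|.$$

The function $\psi$ is continuous and semialgebraic, and $\psi(0)=0$. Such a function is bounded by $\kappa(s^{1/N}+s^N)$ for suitable $\kappa$ and $N$ [3, Section 2.6]. □

## 4 Conclusions

For generalized polynomial variational inequalities over a symmetric cone, possibly with free variables, uniqueness for all constant terms $(a,b)$ implies existence, continuous dependence and a global Hölder-type error bound. For real semidefinite problems, unique solvability for all $(a,b)$ is equivalent to a spectral condition on the increments of the two maps.

The implication fails on some closed convex sets. Our proof uses the automorphisms of symmetric cones throughout, and we do not know whether the result holds for every closed convex cone.
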